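# Tight bounds on minimum cut calls and solution size for the fractional group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jelić (2015) approximates the fractional group Steiner tree problem (FGST) within $1+O(\varepsilon)$ using $O(m\log m/\varepsilon^2)$ calls to a minimum cut oracle, on a graph with $n$ vertices and $m$ edges. We determine how far this number can be reduced. For $\varepsilon\le 1/8$, every randomized $(1+\varepsilon)$-approximation algorithm that sees the groups only through the oracle needs $\Omega(\min\{m,n/\varepsilon\})$ calls. Conversely, $O(m\log(1+n/(\varepsilon m)))$ calls suffice, which is always $O(n/\varepsilon)$. The optimal number is therefore $\Theta(n/\varepsilon)$ when $m\ge n/\varepsilon$. The factor $\varepsilon^{-2}$ cannot be removed from the size of the output. We give explicit instances, with up to exponentially many groups, in which every $(1+\varepsilon)$-approximate solution uses $\Omega(\min\{m,n/\varepsilon^2\})$ edges, and this is also tight.

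**Key words:** fractional group Steiner tree problem, covering linear program, oracle complexity, lower bound, minimum cut, center of gravity method

## 1. Introduction

**Problem definition.** Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges, positive edge weights $w$ and a root $r$. The *groups* are nonempty sets $G_1,\dots,G_k\subseteq V\setminus\{r\}$. Let $\mathcal S_r$ consist of the subsets of $V\setminus\{r\}$ that contain a group. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $z(\delta(S))=\sum_{e\in\delta(S)}z_e$. FGST is the linear program

$$\mathrm{OPT}=\min\{w^Tz:\ z\ge0,\ \ z(\delta(S))\ge1\text{ for all }S\in\mathcal S_r\}.\tag{1}$$

A *$(1+\varepsilon)$-approximate solution* is a feasible $z$ with $w^Tz\le(1+\varepsilon)\mathrm{OPT}$.

Given capacities $c\in\mathbb R_+^E$, a *$(1+\eta)$-approximate minimum cut oracle* returns a set $S\in\mathcal S_r$ with $c(\delta(S))\le(1+\eta)\min_{S'\in\mathcal S_r}c(\delta(S'))$. It is *exact* if $\eta=0$. An *oracle algorithm* knows $G,w,r,k$ and $\varepsilon$, and may compute without restriction, but it learns about the groups only from the oracle.

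For $n-1\le m\le\binom n2$, let $Q(n,m,\varepsilon)$ be the least $N$ such that some randomized oracle algorithm, making at most $N$ calls to an exact oracle, finds a $(1+\varepsilon)$-approximate solution with probability at least $2/3$ on every instance with at most $n$ vertices and at most $m$ edges.

**Motivation and related problems.** An approximate solution of (1) is the input to the rounding procedure of Garg, Konjevod and Ravi [10] for the group Steiner tree problem. Jelić's approximation scheme [11] is an oracle algorithm intended for instances with very many groups. Each of its calls costs $k$ minimum cut computations, and these dominate its running time. The same paper notes that faster cut routines cannot help much. This leads to the question of how many calls are needed.

The question also makes sense when $\mathcal S_r$ is replaced by any nonempty family of nonempty proper subsets of $V$, as in the Steiner forest relaxation. Our upper bounds hold for all such families. Our lower bounds already hold for FGST with unit weights.

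## 2. Previous work

The scheme in [11] follows the multiplicative weights methods of Garg and Könemann [9] and of Koufogiannakis and Young [13]. Its stated bound is $O(m\log m/\varepsilon^2)$ calls. General cutting plane methods need $O(m\log(m/\varepsilon))$ calls [21]. We know of no earlier bound for (1) that is linear in both $n$ and $1/\varepsilon$. The scheme of Garg and Khandekar [8] computes shortest paths to individual groups, so it is not an oracle algorithm in our sense.

Klein and Young [12] prove iteration lower bounds proportional to $\varepsilon^{-2}$ for Dantzig–Wolfe algorithms on general packing and covering programs. Their bounds apply up to about the square root of the dimension, and their instances are not given as cut programs. Diakonikolas and Kornowski [7] show that $\tilde\Theta(1/\varepsilon)$ matrix–vector products are optimal for deterministic packing and covering algorithms. For (1), one such product would evaluate every cut in $\mathcal S_r$.

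The rates $n/\varepsilon$ and $n/\varepsilon^2$ occur, up to logarithms, in the work of Andoni et al. [1] on sketching one cut and all cuts of a graph. That work suggested the bounds proved here. It also shows that cut sparsifiers can need $\Omega(n/\varepsilon^2)$ edges. A solution of (1) is less constrained than a sparsifier: it need only meet one common lower bound on an upward closed family of cuts.

We use several known ideas.

- The lower bound on calls adapts the hidden signs argument of Nemirovski and Yudin [17].
- Lemma 4 uses a hierarchy like that of Thorup and Zwick [20], built from density nets [4].
- Our algorithm is a center of gravity method [2, 17]. It reduces (1) to optimizing a Euclidean Lipschitz function inside an $\ell_1$ ball. For that problem, error $\tilde O(1/N)$ after $N$ queries was recently obtained in [3, 14, 16]. To avoid their logarithmic factors we give a direct argument with a Laplace measure. Laplace smoothing is used for a related problem in [5].

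The main new ingredients are the instances of Section 3.2 and the reduction in Lemma 5.

## 3. Limits of FPTAS improvements

Theorems 1 and 3 below show that, for $n\ge257$ and $0<\varepsilon\le1/8$,

$$\Omega\big(\min\{m,\,n/\varepsilon\}\big)\ \le\ Q(n,m,\varepsilon)\ \le\ O\Big(m\log\Big(1+\frac n{\varepsilon m}\Big)\Big).\tag{2}$$

Both sides are $\Theta(n/\varepsilon)$ when $m=\Omega(n/\varepsilon)$. In particular, the worst case over all $n$-vertex graphs is $\Theta(n/\varepsilon)$ for $1/n\le\varepsilon\le1/8$.

For a fair comparison we first sharpen the analysis in [11]. That scheme keeps a load $\tilde y_e$ on each edge, initially zero. It queries capacities proportional to $(1+\varepsilon)^{\tilde y_e}/w(e)$. It then adds $\hat W/w(e)$ to the load of each edge of the returned cut, where $\hat W$ is the least weight in the cut. It stops when some load reaches $T=\ln m/\varepsilon^2$.

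**Proposition 1.** *For $n\ge3$, the scheme in [11] performs at most $(n-1)(\lceil T\rceil-1)+1$ iterations. With an exact oracle, equality holds for a unit-weight star rooted at its center in which each leaf is a group.*

*Proof.* Fix a minimum spanning tree. By the exchange property, it contains a lightest edge of every cut. So each iteration raises the load of some tree edge by exactly $1$, and the bound follows from the pigeonhole principle. On the star, the oracle always returns a single leaf of least load. Hence all loads reach $\lceil T\rceil-1$ before any reaches $\lceil T\rceil$. □

The true worst case of that scheme is thus $\Theta(n\log n/\varepsilon^2)$ calls. For $1/n\le\varepsilon\le1/8$, it can be improved by a factor $\Theta(\log n/\varepsilon)$ and no more.

### 3.1. Preliminaries

Norms and inner products of matrices are taken entrywise, so $\|\cdot\|_2$ is the Frobenius norm. We use the following known results.

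**Fact 1.**

*i) ([19]) A sum $t$ of $s$ independent uniform signs satisfies $\sqrt{s/2}\le\mathbb E|t|\le\sqrt s$.*

*ii) ([18]) A centered Gaussian vector $(X_1,\dots,X_N)$ satisfies $\Pr[\max_t|X_t|\le\theta]\ge\prod_t\Pr[|X_t|\le\theta]$.*

*iii) (See [15].) Marginals of log-concave densities are log-concave. Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$. A one-dimensional log-concave density of variance $1$ is at most $1$ everywhere.*

*iv) ([6]) If $B=\sum_iB_i$ is a sum of positive semidefinite $d\times d$ matrices and $0<\varepsilon<1$, then some $y\ge0$ with $O(d/\varepsilon^2)$ nonzero entries satisfies $B\preceq\sum_iy_iB_i\preceq(1+\varepsilon)B$.*

### 3.2. Hard instances

**Definition 1.** *A block of size $s$ has $4s$ vertices $p_u^\alpha$ and $q_v^\alpha$, where $u,v\in[s]$ and $\alpha\in\{\pm1\}$. Every $p$-vertex is adjacent to every $q$-vertex, and all $4s$ vertices are adjacent to $r$. All these edges belong to the block and have weight $1$. For $\sigma,\tau\in\{\pm1\}^s$, put*
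$$G(\sigma,\tau)=\{p_u^{\sigma_u}:u\in[s]\}\cup\{q_v^{\tau_v}:v\in[s]\}.$$

Let $s$ be an integer with

$$1\le s\le s_0:=\min\{m/(n-1),\ (n-1)/8\}.\tag{3}$$

Since $m\le\binom n2$, we have $s_0=\Theta(m/n)$. A *block instance* consists of $J=\lfloor(n-1)/(8s)\rfloor$ disjoint blocks attached to the same root. Each of its groups is a set $G(\sigma,\tau)$ in one block. It has $4sJ+1\le n$ vertices and at most $8s^2J\le m$ edges, and

$$Js^2\ge(n-1)s/16.\tag{4}$$

The instance has *advantage* $\mu\in(0,1]$ if, for each block, there is a matrix $Y\in\mathbb R^{s\times s}$ with $\|Y\|_1\le1$ such that $\sigma^TY\tau\ge\mu$ for all groups $G(\sigma,\tau)$ of that block.

### 3.3. Algorithm

Put $C=2880$ and $\Delta=\{z\ge0:w^Tz\le1\}$. From $G$ and $w$ alone, Lemma 5 constructs a linear map $\Phi$ from $\mathbb R^E$ to a space of matrices, a matrix $A_S$ for each $S\subseteq V$, and a vector $h\in\mathbb R_+^E$. For all $z\ge0$ and all $S$ they satisfy

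$$\langle A_S,\Phi z\rangle=z(\delta(S)),\qquad\|\Phi z\|_1\le w^Tz,\qquad\|A_S\|_2\le h(\delta(S)),\qquad w^Th\le Cn.\tag{5}$$

Thus $\Phi$ maps $\Delta$ into the unit $\ell_1$ ball. Adding $\gamma h$ to a query, where $\gamma=\varepsilon/(Cn)$, costs at most $\varepsilon$ and gives every cut constraint a Euclidean margin of $\gamma$.

Let $L=\Phi(\mathbb R^E)$, so $\dim L\le m$, and let $\Pi$ be the orthogonal projection onto $L$. Put $\beta=\gamma/8+1/m$. Let $\xi$ be a random matrix with independent entries of density $e^{-|x|/\beta}/(2\beta)$, and let $\nu$ be the distribution of $\Pi\xi$. It has an even log-concave density on $L$.

For a convex set $K\subseteq L$ with $\nu(K)>0$, call $o\in L$ a *center* of $K$ if every halfspace of $L$ with $o$ on its boundary contains at most $2/3$ of the $\nu$-measure of $K$. By Fact 1(iii), the mean of $\nu$ conditioned on $K$ is a center.

---

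**Algorithm 1** FGST with a $(1+\eta)$-approximate minimum cut oracle

1. Set $K_0\leftarrow L$ and $N\leftarrow\lceil14m\ln(1+8/(\gamma m))\rceil$.
2. For $t=1,\dots,N$:
   - (a) Choose a center $o_t$ of $K_{t-1}$.
   - (b) Choose $z_t\in\Delta$ minimizing $\|\Phi z_t-o_t\|_2$.
   - (c) Call the oracle on $c_t=z_t+\gamma h$, obtaining $S_t$.
   - (d) If $\|\Phi z_t-o_t\|_2>\gamma/2$, let $v_t$ be the unit vector in direction $\Phi z_t-o_t$. Otherwise let it be the unit vector in direction $\Pi A_{S_t}$.
   - (e) Set $K_t\leftarrow\{x\in K_{t-1}:\langle v_t,x-o_t\rangle\ge0\}$.
3. Choose $t$ maximizing $c_t(\delta(S_t))$ and return $(1+\eta)c_t/c_t(\delta(S_t))$.

---

Since $G$ is connected, $\langle A_{S_t},\Phi\mathbf 1\rangle=|\delta(S_t)|>0$. Hence $\Pi A_{S_t}\ne0$ and $c_t(\delta(S_t))\ge\gamma\|A_{S_t}\|_2>0$. Also $\nu(K_t)\ge\nu(K_{t-1})/3>0$. So every step is well defined.

## 4. Analysis of the hard instances

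For a vector $z\ge0$ on the edges of one block, let $|z|$ be the sum of its entries, and define

$$X_{uv}=-\sum_{\alpha,\alpha'}\alpha\alpha'\,z_{p_u^\alpha q_v^{\alpha'}},\qquad x_u=\sum_\alpha\alpha\,z_{rp_u^\alpha},\qquad y_v=\sum_\alpha\alpha\,z_{rq_v^\alpha}.$$

**Lemma 1.** *For all $\sigma,\tau\in\{\pm1\}^s$,*
$$2z(\delta(G(\sigma,\tau)))=|z|+\sigma^TX\tau+\sigma^Tx+\tau^Ty.$$

*Proof.* The indicator that the edge $p_u^\alpha q_v^{\alpha'}$ lies in the cut is $(1-\alpha\alpha'\sigma_u\tau_v)/2$. For $rp_u^\alpha$ it is $(1+\alpha\sigma_u)/2$, and for $rq_v^\alpha$ it is $(1+\alpha\tau_v)/2$. Multiply by $z_e$ and sum over the edges. □

Call a block *cheap* for a solution if the solution's entries on that block sum to less than $2$.

**Lemma 2.** *If a block instance has advantage $\mu$ and $\varepsilon\le\mu/8$, then at least $J/2$ blocks are cheap for every $(1+\varepsilon)$-approximate solution.*

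*Proof.* The blocks meet only at $r$. So a vector is feasible exactly when its restriction to each block is feasible for that block's groups, and $\mathrm{OPT}$ is the sum of the block optima.

Consider one block and its matrix $Y$. For each $u,v$, put capacity $|Y_{uv}|/2$ on the two edges $p_u^\alpha q_v^{\alpha'}$ for which $-\alpha\alpha'$ has the sign of $Y_{uv}$. Give each root edge the total capacity just placed at its other endpoint. The total so far is $3\|Y\|_1$. Increase all root edges equally until the total is $3$. The resulting vector has $X=Y$ and $x=y=0$.

By Lemma 1, the cut of each group has capacity at least $(3+\mu)/2$. Adding a non-root vertex to a set cannot decrease its cut capacity, because that vertex's root edge has at least as much capacity as all its other edges together. Scaling by $2/(3+\mu)$ therefore gives a feasible vector. The block optimum is at most $6/(3+\mu)\le2-\mu/2$.

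In a feasible solution, each block costs at least its optimum, and a block that is not cheap exceeds it by at least $\mu/2$. The total excess is at most $\varepsilon\,\mathrm{OPT}\le2\varepsilon J$. So at most $4\varepsilon J/\mu\le J/2$ blocks are not cheap. □

### 4.1. Number of oracle calls

**Theorem 1.** *Let $n\ge257$, $n-1\le m\le\binom n2$ and $0<\varepsilon\le1/8$. Then $Q(n,m,\varepsilon)=\Omega(\min\{m,n/\varepsilon\})$. This holds even for unit weights and at most $m$ groups.*

*Proof.* Let $s$ be the largest power of two not exceeding $\min\{s_0,1/(8\varepsilon)\}$. Let $H_1,\dots,H_s\in\{\pm1\}^s$ be the pairwise orthogonal columns of a Hadamard matrix.

For each index $i=(j,a,b)\in[J]\times[s]\times[s]$, choose a pair $(\alpha_i,\alpha_i')\in\{\pm1\}^2$ independently and uniformly. Place the group $G(\alpha_iH_a,\alpha_i'H_b)$ in block $j$. Each index thus has four *candidates*, of which exactly one is a group. There are $k=Js^2\le m$ groups. By (4), $k\ge16$ and $k=\Omega(\min\{m,n/\varepsilon\})$.

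For block $j$, take
$$Y=s^{-3}\sum_{i=(j,a,b)}\alpha_i\alpha_i'\,H_aH_b^T,$$
where the sum is over $a,b\in[s]$. The $s^2$ matrices $H_aH_b^T$ are orthogonal and have norm $s$. Hence $\|Y\|_2=1/s$ and $\|Y\|_1\le s\|Y\|_2=1$. Also $(\alpha_iH_a)^TY(\alpha_i'H_b)=1/s$ for every index of the block. So every outcome has advantage $1/s$, and Lemma 2 applies.

On a query, our oracle sorts all $4k$ candidates by the minimum capacity of a cut separating the candidate from $r$. It finds the first candidate that is a group and returns a minimum cut for it. All ties are broken by fixed rules that do not depend on the signs. This oracle is exact.

Suppose an algorithm makes at most $N$ calls and succeeds with probability at least $2/3$ on every instance. By fixing its random choices, we obtain a deterministic algorithm that succeeds with probability at least $2/3$ on our random instance.

Simulate each call by scanning the sorted list, and expose the signs of an index when one of its candidates is reached for the first time. Given the past, each exposure ends the current scan with probability $1/4$. So the total number $R$ of exposures satisfies $\mathbb ER\le4N$. Conditional on the whole simulation, the output $z$ is fixed and the unexposed sign pairs are still independent and uniform.

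Consider a simulation with $R\le k/4$. By Lemma 2, it can succeed only if $z\ge0$ and at least $J/2$ blocks are cheap. In that case at least $k/4$ unexposed indices lie in cheap blocks. For each such index, Lemma 1 shows that the average cut capacity of its four candidates is half the cost of the block, which is less than $1$. So at least one candidate has a violated constraint. The conditional probability that $z$ is feasible is therefore at most $(3/4)^{k/4}<1/3$.

By Markov's inequality,
$$\frac23\le\Pr[R>k/4]+\frac13\le\frac{16N}k+\frac13.$$
Hence $N\ge k/48$. □

### 4.2. Size of the solution

Write $\bar\sigma=\sum_u\sigma_u$ and $\bar\tau=\sum_v\tau_v$.

**Lemma 3.** *Let $s\ge20$, and let $X\in\mathbb R^{s\times s}$ have at most $s^2/32$ nonzero entries. Then there are $\sigma,\tau\in\{\pm1\}^s$ with $\bar\sigma\bar\tau\ge s^{3/2}/20$ and $\sigma^TX\tau\le0$.*

*Proof.* Choose $\tau$ uniformly and put $Z=X\tau$. Let $D$ be the number of rows $u$ with $\bar\tau Z_u\le0$.

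At least $s/2$ rows have at most $s/16$ nonzero entries. For such a row $u$, write $\bar\tau=t'+t''$, where $t''$ is the sum of $\tau_v$ over the columns with $X_{uv}\ne0$. The variable $t'$ is symmetric and independent of $(t'',Z_u)$. Condition on $(|t'|,t'',Z_u)$. If $|t'|>|t''|$, then $\bar\tau$ has a uniform sign and $|\bar\tau|\ge|t'|-|t''|$. Using Fact 1(i),

$$\mathbb E\big[|\bar\tau|\,\mathbf 1\{\bar\tau Z_u\le0\}\big]\ge\frac{\mathbb E|t'|-\mathbb E|t''|}2\ge\frac12\Big(\sqrt{\tfrac{15s}{32}}-\tfrac{\sqrt s}4\Big)\ge\frac{\sqrt s}5.$$

Summing over these rows gives $\mathbb E[|\bar\tau|(D-1)]\ge s^{3/2}/10-\sqrt s\ge s^{3/2}/20$. Fix a $\tau$ attaining at least this value. Negating $\tau$ changes neither $|\bar\tau|$ nor $D$, so we may assume $\bar\tau>0$.

Put $\sigma_u=1$ on the $D$ rows with $Z_u\le0$. Among the other rows, put $\sigma_u=-1$ on the $\lceil(s-D)/2\rceil$ with largest $Z_u$, and $\sigma_u=1$ on the rest. Then $\sigma^TZ\le0$ and $\bar\sigma\ge D-1$. □

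**Theorem 2.** *Let $n\ge2$, $n-1\le m\le\binom n2$ and $0<\varepsilon<1$. There is an explicit unit-weight instance with at most $n$ vertices, at most $m$ edges and possibly exponentially many groups, in which every $(1+\varepsilon)$-approximate solution has $\Omega(\min\{m,n/\varepsilon^2\})$ nonzero entries. Conversely, every instance has such a solution with $O(\min\{m,n/\varepsilon^2\})$ nonzero entries.*

*Proof.* Put $s=\lfloor\min\{s_0,(160\varepsilon)^{-2}\}\rfloor$. If $s<20$, then $\min\{m,n/\varepsilon^2\}=O(n)$, and a star in which each leaf is a group proves the lower bound.

Otherwise, take as the groups of each block all $G(\sigma,\tau)$ with $\bar\sigma\bar\tau\ge s^{3/2}/20$. The matrix $Y$ with all entries $s^{-2}$ shows that the instance has advantage $1/(20\sqrt s)\ge8\varepsilon$. By Lemma 2, a $(1+\varepsilon)$-approximate solution has at least $J/2$ cheap blocks.

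Let $z$ be its restriction to a cheap block. If $G(\sigma,\tau)$ is a group, then so is $G(-\sigma,-\tau)$. Averaging their two constraints and using Lemma 1 gives $\sigma^TX\tau\ge2-|z|>0$. By Lemma 3, $X$ has more than $s^2/32$ nonzero entries. Different entries of $X$ depend on disjoint sets of edges. By (4), the whole solution therefore has at least $Js^2/64\ge(n-1)s/1024$ nonzero entries.

For the converse, let $z^*$ be optimal. Let $B_e$ be $z_e^*$ times the block diagonal matrix formed from the Laplacian of the edge $e$ and the scalar $w(e)$. Apply Fact 1(iv). The vector $(y_ez_e^*)_e$ decreases no cut capacity and costs at most $(1+\varepsilon)\mathrm{OPT}$. □

This also limits ordinary constraint generation. A basic solution of (1) restricted to $N$ cuts has at most $N$ nonzero entries. Hence an algorithm that outputs a multiple of a basic solution for the cuts it has received needs $\Omega(\min\{m,n/\varepsilon^2\})$ calls, however it chooses its queries.

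## 5. Analysis of Algorithm 1

### 5.1. Approximation ratio analysis

Let $d$ be the shortest path metric of $(G,w)$. For a pair $f=\{u,v\}$, write $d(f)=d(u,v)$.

**Lemma 4.** *One can construct a multigraph $(V,F)$ with $O(n)$ edges and lengths $\lambda_f>0$ such that:*

*i) $\sum_{f\in F}d(f)/\lambda_f^2\le Cn$;*

*ii) any $u,v\in V$ are joined in $F$ by a walk of length at most $\sqrt{d(u,v)}$.*

*Proof.* Start with $V_0=V$. If $|V_i|\le40$, let $F_i$ consist of all pairs in $V_i$ and stop.

Otherwise, for $u\in V_i$, let $B_i(u)$ consist of $40$ points of $V_i$ nearest to $u$, including $u$. Let $\rho_i(u)$ be the largest distance from $u$ to one of them. Scan $V_i$ in nondecreasing order of $\rho_i$. Put $u$ into $V_{i+1}$ if $B_i(u)$ is disjoint from the sets $B_i(u')$ of all points $u'$ chosen earlier. Then $|V_{i+1}|\le|V_i|/40$. By the scanning order, every $u\in V_i$ has a point $\pi_i(u)\in V_{i+1}$ within distance $2\rho_i(u)$. Let $F_i$ join each $u\in V_i$ to the other points of $B_i(u)\cup\{\pi_i(u)\}$.

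Let $F$ be the disjoint union of the $F_i$, and put
$$\lambda_f=\tfrac16\sqrt{d(f)/20^i}\qquad\text{for }f\in F_i.$$
Since $|F_i|\le40n/40^i$, the sum in (i) is at most $\sum_i36\cdot40n\cdot2^{-i}\le2880n$.

For (ii), start with $u_0=u$ and $v_0=v$. If $u_i$ and $v_i$ are equal or adjacent in $F_i$, finish there. This happens at the last level at the latest. Otherwise $\rho_i(u_i)$ and $\rho_i(v_i)$ are both at most $d(u_i,v_i)$, and we move to $u_{i+1}=\pi_i(u_i)$ and $v_{i+1}=\pi_i(v_i)$.

By the triangle inequality, $d(u_i,v_i)\le5^id(u,v)$. The resulting walk uses at most two edges of each $F_i$, and each has $d(f)\le2\cdot5^id(u,v)$. Its length is at most
$$\sum_{i\ge0}\frac{2\sqrt2}6\,2^{-i}\sqrt{d(u,v)}\le0.95\sqrt{d(u,v)}.\qquad\square$$

**Lemma 5.** *There are $\Phi:\mathbb R^E\to\mathbb R^{F\times F}$, matrices $A_S$ and a vector $h\ge0$ satisfying (5).*

*Proof.* Orient $F$ arbitrarily. For $S\subseteq V$ and an edge $f$ from $u$ to $v$, put $g_S(f)=(\mathbf 1_S(u)-\mathbf 1_S(v))/\lambda_f$.

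For $e=\{u,v\}\in E$, follow the walk from $u$ to $v$ given by Lemma 4. Form $b_e\in\mathbb R^F$ by adding $\lambda_f$ to coordinate $f$ for each forward traversal of $f$, and $-\lambda_f$ for each backward traversal. Then $\|b_e\|_1\le\sqrt{w(e)}$. The inner product with $g_S$ telescopes to $\langle b_e,g_S\rangle=\mathbf 1_S(u)-\mathbf 1_S(v)$. Define
$$\Phi z=\sum_{e\in E}z_e\,b_eb_e^T,\qquad A_S=g_Sg_S^T.$$
Then $\langle A_S,\Phi z\rangle=\sum_ez_e\langle b_e,g_S\rangle^2=z(\delta(S))$. For $z\ge0$, we also have $\|\Phi z\|_1\le\sum_ez_e\|b_e\|_1^2\le w^Tz$.

To form $h$, add capacity $\lambda_f^{-2}$ along a shortest path of $G$ between the ends of each $f\in F$. Then $w^Th=\sum_fd(f)/\lambda_f^2\le Cn$. Finally, $\|A_S\|_2=\|g_S\|_2^2$ is the sum of $\lambda_f^{-2}$ over the edges $f$ whose ends are separated by $S$. The path of each such $f$ meets $\delta(S)$, so this sum is at most $h(\delta(S))$. □

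**Lemma 6.** *Let $v_1,\dots,v_N\in L$ be unit vectors, and put $W(\theta)=\{x\in L:|\langle v_t,x\rangle|\le\theta\text{ for all }t\}$. For every $p\in L$ with $\|p\|_1\le1$,*
$$\nu\big(p+W(\gamma/2)\big)\ge e^{-1/\beta}\Big(\frac\gamma{8\beta}\Big)^me^{-N/4}.$$

*Proof.* Translation by $p$ decreases the density of $\xi$ by a factor of at most $e^{1/\beta}$. Hence $\nu(p+W(\gamma/2))\ge e^{-1/\beta}\nu(W(\gamma/2))$.

The density of $\nu$ is even and log-concave, so it is nonincreasing along rays from the origin. Since $\dim L\le m$ and $\gamma/(8\beta)\le1$, a change of variables gives $\nu(W(\gamma/2))\ge(\gamma/(8\beta))^m\nu(W(4\beta))$.

It remains to show that $\nu(W(4\beta))\ge e^{-N/4}$. We may write the entries of $\xi$ as $\xi_j=\beta\sqrt{2\omega_j}\,\zeta_j$, where the $\omega_j$ are exponential with mean $1$, the $\zeta_j$ are standard Gaussian, and all are independent. Indeed, both sides have characteristic function $x\mapsto1/(1+\beta^2x^2)$.

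Given $\omega$, the variables $\langle v_t,\Pi\xi\rangle=\langle v_t,\xi\rangle$ are centered and jointly Gaussian. Their variances $\kappa_t=2\beta^2\sum_jv_{tj}^2\omega_j$ have expectation $2\beta^2$. A centered Gaussian of variance $\kappa$ lies in $[-\theta,\theta]$ with probability at least
$$1-e^{-\theta^2/(2\kappa)}\ge\frac1{1+2\kappa/\theta^2}\ge e^{-2\kappa/\theta^2}.$$
Take $\theta=4\beta$. Fact 1(ii) and Jensen's inequality give
$$\nu(W(4\beta))\ge\mathbb E\exp\Big(-\sum_{t=1}^N\frac{\kappa_t}{8\beta^2}\Big)\ge e^{-N/4}.\qquad\square$$

**Theorem 3.** *Let $0<\varepsilon\le1$ and $\eta\ge0$. Algorithm 1 returns a feasible solution of (1) of cost at most $(1+\eta)(1+\varepsilon)\mathrm{OPT}$. It makes $O(m\log(1+n/(\varepsilon m)))$ calls to a $(1+\eta)$-approximate minimum cut oracle, and in particular $O(n/\varepsilon)$ calls.*

*Proof.* The number of calls is $N$, which has the stated order.

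Scale an optimal solution to a vector $z^*$ of cost $1$, and put $p=\Phi z^*$. Then $z^*\in\Delta$, $\|p\|_1\le1$, and $z^*(\delta(S))\ge1/\mathrm{OPT}$ for all $S\in\mathcal S_r$. Call iteration $t$ *good* if $c_t(\delta(S_t))\ge1/\mathrm{OPT}$. We claim that every iteration that is not good satisfies

$$\langle v_t,p-o_t\rangle\ge\gamma/2.\tag{6}$$

Suppose first that $\|\Phi z_t-o_t\|_2>\gamma/2$. The point $\Phi z_t$ is the projection of $o_t$ onto the convex set $\Phi(\Delta)$, which contains $p$. Hence $\langle v_t,p-\Phi z_t\rangle\ge0$, and (6) follows.

In the other case we use $z^*(\delta(S_t))>c_t(\delta(S_t))$. By (5),
$$\langle\Pi A_{S_t},p-\Phi z_t\rangle=z^*(\delta(S_t))-z_t(\delta(S_t))>\gamma h(\delta(S_t))\ge\gamma\|\Pi A_{S_t}\|_2.$$
So $\langle v_t,p-\Phi z_t\rangle>\gamma$. Together with $\|\Phi z_t-o_t\|_2\le\gamma/2$, this gives (6).

Assume that no iteration is good. By (6), $K_N$ contains $p+W(\gamma/2)$. By the choice of centers, $\nu(K_N)\le(2/3)^N$. Lemma 6 yields
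$$\Big(\ln\frac32-\frac14\Big)N\le\frac1\beta+m\ln\frac{8\beta}\gamma.$$
Put $x=8/(\gamma m)$. Then $8\beta/\gamma=1+x$ and $1/\beta=mx/(1+x)\le m\ln(1+x)$. Since $\ln\frac32-\frac14>\frac17$, we obtain $N<14m\ln(1+x)$. This contradicts the definition of $N$.

So some iteration is good, and hence the iteration chosen in step 3 is good. The returned vector is feasible by the oracle's guarantee. Since $w^Tc_t\le1+\gamma Cn=1+\varepsilon$, its cost is at most $(1+\eta)(1+\varepsilon)\mathrm{OPT}$. □

### 5.2. Running time analysis

Theorem 3 places no limit on the work between calls. That work can be made polynomial by estimating centers through sampling, as in [2].

**Proposition 2.** *In the real-number model of [15], Algorithm 1 has a randomized implementation that meets the guarantee of Theorem 3 with probability at least $2/3$. It uses $\mathrm{poly}(n,1/\varepsilon)$ operations, apart from the oracle calls and $O(N)$ explicit linear and convex quadratic programs of polynomial size.*

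*Proof.* Lemmas 4 and 5 need only shortest paths, sorting and arithmetic, and step (b) is a convex quadratic program. It remains to find centers, and we need them only until the first good iteration.

Consider $\nu$ conditioned on $K_{t-1}$, in coordinates in which its covariance is the identity. By Fact 1(iii), every point within distance $1/30$ of the mean is a center, because $1/e-1/30>1/3$. By Markov's inequality, the average of $O(mN)$ independent samples is such a point with probability at least $1-1/(10N)$.

We obtain samples by sampling $\xi$ conditioned on the polyhedron $\Pi^{-1}(K_{t-1})$ and then projecting. Before the first good iteration, (6) shows that this polyhedron contains a Euclidean ball of radius $\gamma/2$ whose center has $\ell_1$ norm at most $1$. A linear program finds such a ball. If none exists, a good iteration has already occurred, and we go to step 3.

On the polyhedron, the log-density equals $-\|x\|_1/\beta$ plus a constant. So the conditioned distribution has a polynomially bounded second moment. Shrinking the ball towards a mode, which is found by another linear program, gives a ball of inverse polynomial radius on which the density is within a factor $e$ of its maximum. For such a log-concave density, the algorithm in [15] samples to any inverse polynomial total variation error in polynomial time. A union bound over all samples and iterations completes the proof. □

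## 6. Conclusion

For $\varepsilon\le1/8$ and $m\ge n/\varepsilon$, approximating FGST through a minimum cut oracle takes $\Theta(n/\varepsilon)$ calls. The scheme in [11] takes $\Theta(n\log n/\varepsilon^2)$ calls in the worst case. The sparsest approximate solution has $\Theta(\min\{m,n/\varepsilon^2\})$ edges in the worst case, so on dense graphs it can have about $1/\varepsilon$ times as many edges as the number of cuts needed to find it.

Theorem 1 counts oracle calls and does not bound the running time of algorithms that read the groups directly. Algorithm 1 has large constants and expensive iterations, and we do not claim that it is faster in practice.

Two questions remain open. For $m\ll n/\varepsilon$, the bounds in (2) differ by a factor $\log(n/(\varepsilon m))$. It is also unknown whether $O(n/\varepsilon)$ calls can be achieved with nearly linear work between calls.
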